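# A short proof of monotonicity of the multiplicative algorithm for computing optimal designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Yu [*Ann. Statist.* **38** (2010) 1593–1606] on the monotonicity of multiplicative algorithms for optimal designs. One algebraic identity and the triangle inequality bound the gain of an iteration from below by a sum of nonnegative terms, one for each design point. The matrix inequality and the moment inequality of earlier proofs are both avoided, and vanishing weights need no separate treatment.

## 1. A class of multiplicative algorithms

The approximate theory of optimal design seeks the best allocation of weights to a set of design points; see Pukelsheim (1993) for background. We take $n$ points, whose information matrices $A_1,\ldots,A_n$ are $m\times m$, symmetric and nonnegative definite, of arbitrary rank. A design is a probability vector $w=(w_1,\ldots,w_n)$, possibly with zero entries, and its moment matrix is
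$$
M(w)=\sum_{i=1}^n w_iA_i .
$$
We write $M\ge 0$ ($M>0$) when the symmetric matrix $M$ is nonnegative (positive) definite, and $\Omega_+$ for the set of designs with $M(w)>0$.

Let $\phi$ be a differentiable criterion on positive definite matrices, with symmetric gradient $\phi'$. The following procedure for maximizing $\phi(M(w))$ goes back to Titterington (1976, 1978) and Silvey, Titterington and Torsney (1978).

**Algorithm I.** Fix $0<\lambda\le1$. Given a design $w=w^{(t)}$, let $w^{(t+1)}=v$, where
$$
v_i=\frac{w_id_i^\lambda}{\sum_{j=1}^n w_jd_j^\lambda},\qquad
d_i=\operatorname{tr}\bigl(\phi'(M(w))A_i\bigr),\qquad i=1,\ldots,n. \tag{1}
$$

The algorithm is called monotonic if (1) never decreases the criterion. Early results of this kind concern D-optimality with $\lambda=1$ [Titterington (1976), Pázman (1986)] and linear criteria with $\lambda=1/2$ [Fellman (1974), Torsney (1983)]. Yu (2010) proved a general theorem by conditional minimization over auxiliary variables, and Zhao (2025) simplified the proof by removing these variables.

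Both general proofs combine a tangent plane bound with the matrix inequality
$$
M^{-1}(v)\le M^{-1}(w)\Bigl(\sum_i \frac{w_i^2}{v_i}A_i\Bigr)M^{-1}(w) \tag{2}
$$
and the moment inequality
$$
\Bigl(\sum_i w_id_i^{\lambda}\Bigr)\Bigl(\sum_i w_id_i^{1-\lambda}\Bigr)\le\sum_i w_id_i . \tag{3}
$$
Yu obtains (2) from the Gauss–Markov theorem, and Zhao from a matrix Cauchy–Schwarz inequality. Each applies Jensen's inequality twice to get (3). Since (2) divides by $v_i$, an iteration that sets a positive weight to zero requires further work. Yu refers to a limiting argument, and Zhao excludes this case by hypothesis. The proof below uses neither (2) nor (3), and it never divides by a weight.

## 2. Main result

Following Yu (2010), put
$$
\psi(\Sigma)=-\phi(\Sigma^{-1}),\qquad \Sigma>0,
$$
and assume that $\psi$ is increasing (in the nonnegative definite ordering) and concave. As $\psi$ is differentiable, these two assumptions read
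$$
\psi'(P)\ge0,\qquad P>0, \tag{4}
$$
$$
\psi(P)-\psi(Q)\ge\operatorname{tr}\bigl(\psi'(P)(P-Q)\bigr),\qquad P,Q>0. \tag{5}
$$
We prove Yu's theorem under its original hypotheses.

**Theorem 1** [Yu (2010), Theorem 1]. *Let $\psi$ satisfy (4) and (5), and let $v$ be obtained from $w$ by (1) with $0<\lambda\le1$. If $M(w)>0$, $\phi'(M(w))\ne0$ and $M(v)>0$, then*
$$
\phi(M(v))\ge\phi(M(w)).
$$

We recall the principal examples from Yu (2010), in which $K$ is an $m\times k$ matrix of rank $k$.

(i) The choice $\psi(\Sigma)=\operatorname{tr}((K^\top\Sigma K)^q)$, $0<q\le1$, includes the A- and c-criteria.

(ii) The choice $\psi(\Sigma)=\log\det(K^\top\Sigma K)$ gives the D-criterion for a linear function of the parameter. In a linear model where $K$ selects all coefficients but the intercept, (1) with $\lambda=1$ is the iteration whose monotonicity was conjectured by Titterington (1978).

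Our proof starts, as Yu's and Zhao's do, from the tangent plane bound (5). We then expand its right-hand side exactly, instead of bounding it by a surrogate, and examine the design points one at a time. The two identities involved are classical: (6) is the second-order resolvent identity, and $(a-b)^2+(a^2-1)(b^2-1)=(ab-1)^2$ is familiar from the geometry of the unit disc.

Section 3 contains the whole proof. Sections 4 and 5 record some by-products.

## 3. Explaining the monotonicity point by point

**Proof of Theorem 1.** Let $P=M^{-1}(w)$, $Q=M^{-1}(v)$ and $C=\psi'(P)\ge0$. By the chain rule, $\phi'(M(w))=PCP$. This matrix is nonnegative definite and nonzero, so $d_i\ge0$ and $\sum_i w_id_i=\operatorname{tr}(PCP\,M(w))>0$. The denominator in (1) is therefore positive. Multiplying $\phi$ by a positive constant changes neither $v$ nor the claim, so we may take this denominator to be one.

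For symmetric $X$, let $\|X\|_i$ be the Euclidean (Frobenius) norm of $A_i^{1/2}XC^{1/2}$, so that $\|X\|_i^2=\operatorname{tr}(CXA_iX)$. Put $a_i=\|P\|_i$ and $b_i=\|Q\|_i$. Then $d_i=a_i^2$, and $v_i=w_ir_i$ with $r_i=a_i^{2\lambda}$.

Multiplying out, we find
$$
P-Q=(P-Q)M(w)(P-Q)+Q\bigl(M(v)-M(w)\bigr)Q, \tag{6}
$$
the terms on the right being $P-2Q+QM(w)Q$ and $Q-QM(w)Q$. By (5) and (6),
$$
\begin{aligned}
\phi(M(v))-\phi(M(w))
&\ge\operatorname{tr}\bigl(C(P-Q)\bigr)\\
&=\sum_i w_i\|P-Q\|_i^2+\sum_i(v_i-w_i)\,b_i^2\\
&\ge\sum_i w_i\bigl[(a_i-b_i)^2+(r_i-1)(b_i^2-1)\bigr],
\end{aligned} \tag{7}
$$
where the last step uses the triangle inequality and $\sum_i(v_i-w_i)=0$.

The $i$th bracket is an affine function of $r_i$. It equals $(a_i-b_i)^2$ at $r_i=1$, and $(a_ib_i-1)^2$ at $r_i=a_i^2$. Since $a_i^{2\lambda}$ lies between $1$ and $a_i^2$, every bracket is nonnegative. $\square$

## 4. Strict monotonicity

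The power $\lambda$ entered the proof only through the position of $r_i$. The same argument therefore covers other updating rules, and it shows when the gain is positive.

**Theorem 2** (General updates). *Assume (4) and (5). Let $w,v\in\Omega_+$, and let $d_i$ be as in (1). Suppose there is a constant $\gamma>0$ such that every $v_i$ lies between $w_i$ and $w_id_i/\gamma$, endpoints included. Then $\phi(M(v))\ge\phi(M(w))$. The inequality is strict if some $v_i$ lies strictly between its two bounds, or if $v_i=0<w_i$ for some $i$.*

**Proof.** Rescale $\phi$ so that $\gamma=1$, and define $a_i,b_i$ as in Section 3. By hypothesis, $v_i=w_ir_i$ with $r_i=1-s_i+s_ia_i^2$ for some $s_i\in[0,1]$. The derivation of (7) is unchanged, and it gives
$$
\phi(M(v))-\phi(M(w))\ge\sum_i w_i\bigl[(1-s_i)(a_i-b_i)^2+s_i(a_ib_i-1)^2\bigr]\ge0. \tag{8}
$$
If $v_i$ is strictly between its bounds, then $w_i>0$, $0<s_i<1$ and $a_i\neq1$. The $i$th term is then positive, because the two squares vanish together only when $a_i=b_i=1$. If $v_i=0<w_i$, then $s_i=1$ and $a_i=0$, and the $i$th term equals $w_i$. $\square$

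**Corollary 1.** *In Theorem 1, if $\lambda<1$ and $v\ne w$, then $\phi(M(v))>\phi(M(w))$.*

**Proof.** Let $\gamma^\lambda$ be the denominator in (1), so that $v_i=w_i(d_i/\gamma)^\lambda$ and Theorem 2 applies. Choose $i$ with $v_i\ne w_i$. Then either $d_i=0$, so that $v_i=0<w_i$, or $v_i$ is strictly between $w_i$ and $w_id_i/\gamma$. $\square$

When the $d_i$ are positive, Corollary 1 appears in Yu (2010, Section 4) and Zhao (2025, Proposition 1). It supplies the strict monotonicity assumed in Yu's separate theorem on global convergence, whose proof we do not revisit.

## 5. Further remarks and illustrations

An iteration can remove a design point even in very simple problems. Consider Titterington's iteration for a straight line, so that
$$
A_i=(1,z_i)^\top(1,z_i),\qquad \psi(\Sigma)=\log\Sigma_{22},\qquad \lambda=1.
$$
With $z=(-1,0,1)$, the design $w=(1/3,1/3,1/3)$ is mapped to $v=(1/2,0,1/2)$. Theorem 1 applies, although the right-hand side of (2) is undefined. Here $a_i^2=3z_i^2/2$ and $b_i^2=2z_i^2/3$, so the brackets in (7) are $0,1,0$. The resulting lower bound is $1/3$, and the actual gain is $\log(3/2)\approx0.405$.

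Removing a point may also make the moment matrix singular. Yu (2010, Section 1) mentions an extension to singular matrices as a possibility, and Zhao (2025, Example 2 and Section 3) discusses the difficulty for the c-criterion. Our argument adapts with little change.

Let $K$ be an $m\times k$ matrix of rank $k$, and call a design $w$ *feasible* if $M(w)X=K$ has a solution $X$. The variance matrix
$$
V(w)=K^\top X=X^\top M(w)X
$$
is then positive definite and does not depend on the solution chosen. We wish to minimize $\Psi(V(w))$, where $\Psi$ is differentiable and concave on positive definite $k\times k$ matrices, with $\Psi'>0$. Examples (i) and (ii) are of this form. Choose any solution $X$, and run the update in (1) with
$$
d_i=\operatorname{tr}(CX^\top A_iX),\qquad C=\Psi'(V(w)). \tag{9}
$$
For $M(w)>0$ this is Algorithm I with $\phi(M)=-\Psi(K^\top M^{-1}K)$.

**Theorem 3** (Singular moment matrices). *Let $w$ be feasible and $0<\lambda\le1$. Then the design $v$ given by (1) and (9) is well defined and feasible, and $\Psi(V(v))\le\Psi(V(w))$.*

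**Proof.** We have $d_i\ge0$ and $\sum_iw_id_i=\operatorname{tr}(CV(w))>0$, so $v$ is well defined.

Suppose $M(v)u=0$. If $v_i>0$, then $A_iu=0$. If $v_i=0$, then $w_id_i=0$, and so $w_iA_iX=0$ because $C>0$. Hence $u^\top K=\sum_iw_iu^\top A_iX=0$. The columns of $K$ are thus orthogonal to the null space of $M(v)$, and $M(v)Y=K$ has a solution $Y$.

In place of (6) we now have
$$
V(w)-V(v)=(X-Y)^\top M(w)(X-Y)+Y^\top\bigl(M(v)-M(w)\bigr)Y .
$$
Rescale $\Psi$ so that the denominator in (1) is one, and put $\|Z\|_i^2=\operatorname{tr}(CZ^\top A_iZ)$, $a_i=\|X\|_i$ and $b_i=\|Y\|_i$. By concavity, $\Psi(V(w))-\Psi(V(v))\ge\operatorname{tr}\bigl(C(V(w)-V(v))\bigr)$. As in Section 3, this trace is at least the last sum in (7), which is nonnegative. $\square$

Theorem 3 asserts monotonicity only. A point that has lost its weight never regains it under (1), so convergence to an optimal design is a separate question.
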